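# Tight Bounds on the Inversion of Optimal Anonymized Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to publish a dataset is to replace as few cells as possible by stars, subject to $k$-anonymity. Fang and Chang observed that the result can sometimes be *inverted*: it is optimal for only one original table. We ask what fraction of the cells of a large invertible table can be stars. In their model, where generalized values partition the domain, the fraction can tend to 1 for every $k\ge2$, even on binary data. Under unrestricted cell suppression with $q\ge2$ symbols, the limit is exactly $1-q^{1-k}$ for every $k\ge3$. Asymptotically, this is as much as an optimal algorithm ever suppresses. The adversary needs no prior distribution, external table or knowledge of how ties are broken. The tables are specially constructed, and those for cell suppression have a number of rows exponential in the number of columns.

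**Key words:** Data dissemination, $k$-anonymity, inversion, cell suppression

## 1 Introduction

Before personal records are published, some of their cells are often replaced by stars, so that every row becomes identical to at least $k-1$ others [6]. Since each star makes the table less useful, the publisher tries to use as few as possible. Fang and Chang [3] pointed out that an adversary who knows this can rule out every original that has a cheaper anonymization.

Table 1 shows their example for $k=2$. If an even number of the four hidden bits were 0, no star would be needed. If three were 0, it would be cheaper to publish the lone `01` and the two `11`'s as `*1`. So exactly one is 0.

**Table 1.** The invertible table of [3].

| Published | `11` | `11` | `0*` | `0*` | `0*` | `0*` |
|---|---|---|---|---|---|---|
| Original | `11` | `11` | `01` | `01` | `01` | `00` |

Here no row has more than one star, and two thirds of the cells are visible. One might hope that exact inversion is confined to such lightly generalized tables, since more stars mean more unknowns and less evidence. We determine how far it extends.

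1. In the model of [3], for every $k\ge2$, there are invertible binary tables with $d$ columns and $\Theta(d)$ rows in which all but an $O(d^{-1/2})$ fraction of the cells are stars (Theorem 1).
2. Under cell suppression [5] with $q$ symbols, an optimal table with $n$ rows has a star fraction of at most $1-q^{1-k}+O(k^2/n)$. For every $k\ge3$ and $q\ge2$, large invertible tables come arbitrarily close to this bound, with almost all original rows unique (Theorems 2 and 3).

For example, an optimal 5-anonymized table of decimal digits can be more than 99.98% stars and still determine its original.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 states and proves the results, and Section 5 concludes.

## 2 Related Work

Sweeney [6] describes $k$-anonymity, and Meyerson and Williams [5] showed that minimizing the number of stars is NP-hard. Wong et al. [7] and Zhang et al. [9] showed that knowledge of the algorithm can expose sensitive values. Xiao et al. [8] designed $\ell$-diversity algorithms that withstand such knowledge.

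The closest work is [3]. We take from it the notion of inversion, and the idea that visible rows constrain hidden ones by offering them a cheaper group. Its examples for $k$-anonymity alone have $k=2$. Its theorem for general $k$ relies on entropy $\ell$-diversity and hides at most one bit per row.

Cohen's downcoding attacks [2] apply to all minimal hierarchical anonymizers and can refine every attribute of every record. They use a specially chosen hierarchy and a data distribution known to the adversary. We assume more about the algorithm, but our adversary considers every table possible. Chhillar et al. [1] also dispense with a prior. They exploit the greedy choices of the ARX software to shrink the set of candidate records in experiments on clinical data. To our knowledge, the largest star fraction compatible with exact inversion has not been determined before.

Our proofs use standard tools: a certificate in the style of linear programming duality, code concatenation, and Hoeffding's inequalities [4].

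## 3 Background and Notations

### 3.1 Generalization

A table is a multiset of $n$ rows from $\mathbb Z_q^d$. A generalized row is a word over $\mathbb Z_q\cup\{*\}$, which we identify with the *subcube* of words matching it. A table $T^*$ generalizes $T$ if their rows can be paired so that each row of $T$ lies in the subcube of its partner.

Under *cell suppression* there is no other restriction. Under *domain partition*, distinct generalized rows must be disjoint subcubes. The latter is the model of [3] for an attribute whose values are strings.

### 3.2 $k$-anonymity and Utility Function

All columns belong to the quasi-identifier, so a table is $k$-anonymized if each of its rows occurs at least $k$ times. Its *cost* is its number of stars, and its *star fraction* is the cost divided by $nd$.

For a set $g$ of rows, $s(g)$ is the number of columns on which $g$ is not constant, and $s_\Lambda(g)$ counts only columns in $\Lambda$. We write $g+u$ for $g\cup\{u\}$.

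### 3.3 Optimal Generalized Table

Let $\mathcal G(T)$ be the set of cheapest $k$-anonymized generalizations of $T$ in the model under discussion, and let $\mathcal G^{-1}(T^*)=\{T: T^*\in\mathcal G(T)\}$.

Under cell suppression, large classes can be split. Hence every optimal table comes from a partition of the rows into *groups* $g$ with $k\le|g|<2k$, and costs $\sum_g|g|\,s(g)$.

## 4 Information Leakage

### 4.1 Formulation

We call $T^*$ *invertible* if there is a table $T$, not itself $k$-anonymized, such that
$$\mathcal G(T)=\{T^*\}\quad\text{and}\quad\mathcal G^{-1}(T^*)=\{T\}.$$
Every optimal algorithm then outputs $T^*$ on $T$ and on no other input. So $T^*$ can be inverted in the sense of [3], however ties are broken.

### 4.2 Example for Domain Partition

**THEOREM 1** *Fix $k\ge2$. Under domain partition, for infinitely many $d$ there is an invertible binary table with $d$ columns, $\Theta(d)$ rows and star fraction $1-O(d^{-1/2})$.*

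**Proof:** For large $r$, put
$$D=r^2,\quad c=(2k-1)(r+1),\quad t=2c+1,\quad N=kD+(2k-1)t-c.$$
Index $D$ *main* columns by the points of an $r\times r$ grid, which has $2r$ horizontal and vertical *lines*. Add $t-1$ shared and $2r+1$ private *tag* columns. Table 2 defines $T$. Let $T^*$ star the main columns of the $N$ body rows and nothing else. It costs $ND$ and has star fraction $1-O(1/r)$.

**Table 2.** The original table $T$.

| Row | Main columns | Tag columns holding 1 | Copies |
|---|---|---|---|
| body, for each $i$ | unit vector $e_i$ | none | $k-1$ |
| body | all 0 | none | $N-(k-1)D$ |
| probe, for each line $\lambda$ | 0 on $\lambda$, 1 elsewhere | the shared ones and its own | $k$ |
| zero probe | all 0 | its own | $k$ |

*Optimality.* Take any $k$-anonymized generalization of $T$. Let $Q$ be the subcube containing the zero row, and suppose it misses $u$ of the $e_i$. Then $Q$ holds at least $N-u(k-1)$ rows and has at least $D-u$ stars.

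The subcube of a missed $e_i$ avoids the zero row, so it fixes column $i$ to 1. It thus holds only $k-1$ body rows and must contain a line probe. So it has at least $2k-1$ rows and at least $t+D-r-1$ stars. The total cost is at least
$$(N-u(k-1))(D-u)+u(2k-1)(t+D-r-1)=ND+(k-1)u^2 .$$
Cost $ND$ therefore forces $u=0$, and then the table is $T^*$.

*Inversion.* Let $T^*$ be optimal for $T'$, and let $R_i$ be the set of body rows of $T'$ holding the minority symbol of main column $i$. Then $m=|R_i|$ lies between 1 and $k-1$, since otherwise the column could be revealed.

Suppose the minority symbol is 0. Reveal column $i$ and publish $R_i$ with the zero probe, starring its tag column and the other main columns. The cost changes by $kD+m-N<0$. So the minority symbol is 1.

Now do the same with the probe of a line avoiding $i$. Its subcube has $t+D-1$ stars, and the cost changes by
$$f(m)=(k+m)(t+D-1)-m(D-1)-N=c-k-(k-1-m)t.$$
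This is negative unless $m=k-1$.

Finally, suppose $R_i$ meets $R_j$ for some $j\ne i$, so that $m'=|R_j\setminus R_i|\le k-2$. Treat $R_i$ as before. Publish $R_j\setminus R_i$ likewise with the probe of a line that contains $i$ but not $j$, fixing columns $(i,j)$ to $(0,1)$. Fix them to $(0,0)$ in the rest of the body. The cost changes by at most $f(k-1)+(k-1)+f(m')+m'\le2c-t<0$.

In all three changes the subcubes are disjoint, because of the revealed columns and the private tags. Hence the $R_i$ are disjoint sets of size $k-1$, and $T'=T$. □

### 4.3 Results for Cell Suppression

When subcubes may overlap, the star fraction is bounded away from 1.

**THEOREM 2** *Under cell suppression, every optimal $k$-anonymized table has star fraction at most $1-q^{1-k}+(k^2+2k)/n$.*

**Proof:** By convexity, $k$ rows drawn with replacement agree in a given column with probability at least $q^{1-k}$. Drawing without replacement lowers this by at most $k^2/n$. Partition the rows at random into groups of size $k$ and one group of size between $k$ and $2k-1$. The expected cost is at most $(1-q^{1-k})nd+k^2d+2kd$. □

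**General Result.** Invertible tables attain this bound asymptotically.

**THEOREM 3** *Let $k\ge3$, $q\ge2$ and $\varepsilon>0$. Under cell suppression, there are invertible tables with arbitrarily many rows and star fraction at least $1-q^{1-k}-\varepsilon$. At least a $1-\varepsilon$ fraction of the rows of each original occur only once.*

The proof occupies Sections 4.4–4.7. Almost all rows lie in heavily starred blocks. A comparatively small collection of other rows tests these blocks: every wrong completion allows a cheaper regrouping with one of the tests. The tests contain stars too, but fewer, so they are tested in turn. After a constant number of levels, few enough stars remain that fully visible rows can test all completions one by one.

### 4.4 An Ideal Model

Take a rational $\eta>0$ that is sufficiently small in terms of $k,q,\varepsilon$, and put
$$p=q^{1-k},\quad\alpha=1-p-\eta,\quad b=\frac{\eta^2}{1-p-\alpha/k},\quad\tau=\sqrt\eta,\quad\xi=\frac b{8k^2}.$$
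Constants in $O(\eta)$ and $O(\eta^2)$ depend only on $k,q$. Let $L$ be a large constant, chosen after all the others. The remaining asymptotic notation refers to $D\to\infty$.

There are $D$ *main* columns, divided into *layers* $0,\dots,L$ of sizes $d_0,\dots,d_L$. Layers $\ell,\dots,L$ together have $D_\ell=D(1+b)^{-\ell}$ columns. Thus $d_{\ell-1}=bD_\ell$, $d_\ell\ge d_{\ell-1}/2$ and $d_\ell\ge bD_\ell/2$.

The *core* rows are divided into *blocks* of $k$ rows, each with a *level* in $\{0,\dots,L\}$. The blocks of level 0 form the *bulk*. The others come in *arrays* of $k^2$ rows $x_{ij}$ of one level, where $1\le i,j\le k$. Block $i$ of an array is $\{x_{i1},\dots,x_{ik}\}$, and its $j$-th *stub* is $S_j=\{x_{ij}:i\ne j\}$.

Each array has a *parent*. At level 1 this is the whole bulk, and at level $\ell\ge2$ it is one block of level $\ell-1$. A set of $k$ core rows is *special* if it is a block, or a stub together with one row of its parent.

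**The law of an array.** Give a pair of rows $u,v$ of an array the weight $\omega_{uv}=\eta/\binom k2$ if they share a block, $(\eta+\eta^2)/\binom{k-1}2$ if they share a stub, and $-k^2\eta$ otherwise. Define a distribution on columns $z\in\mathbb Z_q^{k\times k}$ by
$$\nu(z)=q^{-k^2}\Big(1+\sum_{\{u,v\}}\omega_{uv}\,\frac{q\,[z_u=z_v]-1}{p(q-1)}\Big).$$
It is rational, positive for small $\eta$, and invariant under adding a constant to all entries. Let $\omega(h)$ be the total weight of the pairs inside a set $h$. The other pairs average to zero, so for each symbol $c$,
$$\Pr[\text{all entries of }h\text{ equal }c]=q^{-|h|}(1+\omega(h)/p).\tag{1}$$

**Ideal columns.** Rows of level at most $i$ are *active* in layer $i$. An ideal column of layer $i$ is generated by the following independent choices.

- Each active array is drawn from $\nu$.
- Each bulk block is drawn from the marginal $\nu_0$ of $\nu$ on a block.
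- Each block of level $i+1$ receives one uniform symbol, shared by its rows and those of all its descendants.

Let $\pi_i(g)$ be the probability that $g$ is not constant in this column. Put $\bar s(g)=\sum_i d_i\pi_i(g)$, and define $\bar s_\Lambda$ likewise for a union $\Lambda$ of layers. Put $\bar y(u)=\alpha D_\ell$ for a row of level $\ell$, that is, $\alpha$ for each column in which it is active. Functions of rows are extended to sets by summation.

**LEMMA 4** *Let $g$ consist of at most $k$ core rows, of which $j\ge1$ are active in layer $i$.*

*(a) If $g$ has an inactive row, then $\pi_i(g)\ge j\alpha/k+1/(2k^2)$.*

*(b) If $2\le j=|g|<k$, then $\pi_i(g)\ge j\alpha/k-\tau/2$.*

*(c) Let $j=k$. Then $\pi_i(g)=\alpha$ for a block, $\pi_i(g)=\alpha-\eta^2$ for a stub with a row from outside its array, and $\pi_i(g)\ge\alpha+\eta/(2k^2)$ otherwise.*

**Proof:** (a) By (1), $\pi_i(g)\ge1-q^{-j}-O(\eta)$. Concavity gives $1-q^{-j}\ge j(1-p)/(k-1)$, which exceeds $j\alpha/k$ by at least $3/(4k^2)$.

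(b) Here $\pi_i(g)\ge1-q^{1-j}-O(\eta)$. The function $1-q^{1-j}-j(1-p)/k$ is concave in $j$, zero at $j=k$ and nonnegative at $j=2$.

(c) Split $g$ into its intersections $h$ with arrays and bulk blocks. By (1),
$$1-\pi_i(g)=p\prod_h(1+\omega(h)/p)=p+\sum_h\omega(h)+O(\eta^2).$$
The product gives the two exact values. In the remaining cases, if some pair has negative weight then $\sum_h\omega(h)<0$. If none has, each $h$ is a proper subset of a block or of a stub. Then $\omega(h)$ is at most $(\eta+\eta^2)|h|/k$ times $\frac{k-2}{k-1}$ or $\frac{k(k-3)}{(k-1)(k-2)}$, respectively. Both factors are at most $1-k^{-2}$, and the claim follows. □

**LEMMA 5** *Let $g$ consist of $k$ core rows whose smallest level is $\ell_0$. Then $\bar s(g)-\bar y(g)/k$ is zero if $g$ is special, and at least $bD_{\ell_0}/(4k)$ otherwise.*

**Proof:** Summing Lemma 4 over the layers settles every case except $g=S+u$, with $S$ a stub of level $\ell$ and $u$ outside its array. For any such $u$, we have $\pi_i(g)=\alpha-\eta^2$ when $i\ge\ell$. Also $\pi_{\ell-1}(g)=1-p$, unless $u$ descends from a block meeting $S$, in which case it is $1-qp$.

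If $u$ is in the parent, the earlier layers contribute nothing. The choice of $b$ then gives
$$\bar s(g)=(1-p)d_{\ell-1}+(\alpha-\eta^2)D_\ell=\alpha D_\ell+\alpha d_{\ell-1}/k=\bar y(g)/k.$$
We compare the other cases with this one.

1. If $u$ descends from a block meeting $S$, then $\bar y/k$ falls by at least $\alpha(d_{\ell-1}+d_\ell)/k\ge3\alpha d_{\ell-1}/(2k)$. Meanwhile $\bar s$ falls by at most $(q-1)p\,d_{\ell-1}\le(1-p)d_{\ell-1}/k$, because $1+q+\dots+q^{k-2}\ge k$.
2. For any other $u$ of level at least $\ell$, $\bar y/k$ falls by at least $\alpha d_{\ell-1}/k$ and $\bar s$ does not fall.
3. If $u$ has level $\ell-1$ but is outside the parent, then $\ell\ge2$, and layer $\ell-2$ adds at least $d_{\ell-2}/2$ to $\bar s$.
4. If $u$ has level $\ell_0\le\ell-2$, each column of layers $\ell_0,\dots,\ell-2$ adds at least $1/2$ to $\bar s$ and at most $1/3$ to $\bar y/k$.

In each case the difference is at least $bD_{\ell_0}/(4k)$. □

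### 4.5 Construction of the Table

Besides the main columns, there are *tuning* columns for each level $\ell\ge1$, a set of $E=\lceil2\tau D\rceil$ *tag* columns, and one last column. Unspecified cells are 0. For a core row $u$ in block $B$, put $y(u)=s(B)$.

**Candidates for the bulk.** Let $M$ be a common denominator of $q^{-k}$ and the values of $\nu$. Put $t=\lceil3k^2/\xi\rceil$ and $m=M^{t+1}$. These do not depend on $L$.

Form $t$ *inner blocks* of $k$ rows on $M^t$ columns whose empirical distribution is exactly $\nu_0^{\otimes t}$, and repeat each column $M$ times. Since $\nu_0$ is positive, all inner rows are distinct and the inner blocks span disjoint subcubes.

Take $D$ such that $m$ divides every $d_i$ and $k$ divides $\alpha D$. Cut each layer into *segments* of length $m$. A *candidate block* selects an inner block for each segment, and its $j$-th row is the concatenation of their $j$-th rows. It has exactly $\alpha D$ nonconstant columns. Let $U_0$ be the set of all rows of candidate blocks. We treat $U_0$ as the parent at level 1, and choose the bulk from it afterwards.

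**Arrays.** For $\ell=1,\dots,L$, let $U$ be $U_0$ if $\ell=1$, and otherwise let $U$ range over all blocks of level $\ell-1$. Write $y_U$ for the common value of $y$ on $U$, with $y_{U_0}=\alpha D$.

Call the columns of layers $\ell-1,\dots,L$ *free*. Call the other main columns, and the tuning columns of levels less than $\ell$, *old*. Two free columns are in the same *class* if they lie in the same layer and coincide on $U$. A *window* is a set $W$ of at most $w_\ell=\lceil\log D\rceil^\ell$ free or old columns such that:

- $U$ is constant on every old column outside $W$;
- every class has a multiple of $M$ columns outside $W$.

For each window $W$ and all words $a_1,\dots,a_k$ on $W$, create $D^2$ independent arrays with parent $U$, as follows.

- On $W$, set $x_{ij}=a_j$.
- On old columns outside $W$, copy the symbol of $U$.
- On the part of each class outside $W$, place in independent, uniformly random order a list of columns with a prescribed exact distribution. In layers $\ell,\dots,L$ this is $\nu$. In layer $\ell-1$ it is that of $k$ independent uniform symbols, one per block.

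There are $\exp(\log^{O(1)}D)$ arrays in all. Let $F$ be the set of free columns outside $W$. Each $u\in U$ is constant on each class. Hence $S_j+u$ is constant on exactly a $1/q$ fraction of the columns of $F$ on which $S_j$ is constant. In particular, **the contribution to $s(S_j+u)$ from outside $W$ does not depend on $u\in U$.**

**Tuning.** The $k$ blocks of an array have a common value $y'$ of $s$. Put $\sigma_j=\min_{u\in U}s(S_j+u)$. Outside $W$ the distributions are exact, so by Lemma 5 and induction on the level,
$$y'=\alpha D_\ell+O(w_\ell),\qquad k\sigma_j=y_U+(k-1)y'+O(w_\ell).$$
On the tuning columns of level $\ell$ the parent is 0, and the array may use three patterns.

1. Ones exactly at $x_{1j},\dots,x_{kj}$ add 1 to $y'$ and to $\sigma_j$.
2. Ones exactly on the diagonal add 1 to $y'$ only.
3. Ones everywhere add 1 to every $\sigma_j$ only.

Use the first pattern to equalize the $\sigma_j$. Use the second until $k\mid y'$ and $y_U+(k-1)y'>k\sigma_j$. Since $k\mid y_U$, we can then use the third, at least once, until
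$$k\sigma_j=y_U+(k-1)y'\quad\text{for all }j.\tag{2}$$
This takes $O(w_\ell)$ columns, shared by all arrays of the level. Consequently $y(u)=\bar y(u)+o(D)$ for all core rows.

**The bulk.** Choose $N=q^{3D_L}$ candidate blocks independently and uniformly.

**LEMMA 6** *For large $L$, and then large $D$, the random choices can be made so that the following hold.*

*(a) For all $U,W,a_1,\dots,a_k$ and all words $v_1,\dots,v_k$, one of the $D^2$ arrays satisfies $\sum_js_F(S_j+v_j)\le\sum_js_F(S_j+u)$ for $u\in U$.*

*(b) For each set $g$ of at most $k$ core rows and each union $\Lambda$ of layers, $s_\Lambda(g)\ge\bar s_\Lambda(g)-\xi D$. If $g$ has no bulk row, $\xi D$ can be replaced by $o(D)$.*

**Proof:** (a) Adding a constant to all entries of an array on $F$ preserves its distribution. The average of the left side over these $q$ shifts equals the right side. So each array succeeds with probability at least $1/q$. Given $U,W,a_1,\dots,a_k$, the probability that some tuple $v$ has no successful array is at most $q^{kD}(1-1/q)^{D^2}$. A union bound gives (a).

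(b) Hoeffding's inequality [4] bounds the probability that a sum of $r$ independent terms in $[0,c]$ deviates from its mean by $x$ or more by $2\exp(-2x^2/(rc^2))$. By Theorem 4 of [4], the bound also holds when the terms form independent samples, each drawn without replacement.

First replace the bulk by the $t$ *pure* candidate blocks, which select the same inner block in every segment. In layer $i$, apart from $O(w_L)$ columns, each row equals a *source*: an active row, or the first row of a block of level $i+1$. We claim that on any $k$ or fewer sources, each pattern occurs the ideal number of times, up to $O(D^{2/3})$.

This is exact for pure rows. Add the arrays involved in order of creation. Condition on all earlier choices, and let $Z$ be the set of columns of the layer where the earlier sources show a given pattern. The number of columns of $Z\setminus W$ where the new sources show a given pattern is a sum of independent hypergeometric variables. Its mean is $|Z\setminus W|$ times the ideal probability. It deviates by more than $D^{2/3}$ with probability at most $2\exp(-2D^{1/3})$. A union bound over $\exp(\log^{O(1)}D)$ events proves the claim. Fix arrays satisfying the claim and (a).

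Now draw the bulk. For fixed row indices, $s_\Lambda(g)$ is a sum of at most $D/m$ independent terms in $[0,m]$. Its mean is the same as if the bulk blocks involved were independent uniform pure blocks. Those are distinct with probability at least $1-k^2/t$, so the mean is at least $\bar s_\Lambda(g)-\xi D/2$. Thus (b) fails for $(g,\Lambda)$ with probability at most $2\exp(-\xi^2D/(2m))$. There are $O(q^{3kD_L})$ such pairs. Since $\xi$ and $m$ do not depend on $L$, the union bound succeeds for large $L$. □

By Lemmas 4(b) and 6(b), the bulk rows are distinct. Since $\nu$ is positive, we also have:

(∗) For each row of a block, there are $\Omega(D)$ columns in which it differs from the common value of the other $k-1$ rows.

**Exits.** Each block of an array has one *key* row. In block 1 it is $x_{11}$. In block $i\ne1$ it is some $x_{ij}$ with $j\notin\{1,i\}$.

Let $B$ be a block of level $\ell\ge1$, and let $y=s(B)$. Its *sites* are all words of its subcube if $\ell=L$, and just its diagonal row if $\ell<L$. For a site $v$, let $\delta$ be 0 if $v$ is a non-key row of $B$, 1 if it is the key row, and 2 otherwise. Choose a word $z$ at Hamming distance $y/k-\delta$ from $v$, as follows.

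- If $\ell=L$, make all the changes by writing ones in tag columns.
- If $\ell<L$, write $\lceil\tau D_\ell\rceil$ ones in tag columns and make the other changes in layers $\ell,\dots,L$.

If $\delta=0$, add $2k-1$ copies of $z$ to the table, and call them a *plain exit*. Otherwise add a *toll exit*: $k$ copies of $z$, and $k$ copies of $z$ with a 1 in the last column. The tolls will rule out ties.

Every tag has weight at least $\tau D_\ell$. We choose the tags of different exits greedily at distance at least $6k$, each choice excluding at most $(E+1)^{6k}$ words. Treat first the $\exp(\log^{O(1)}D)$ exits with $\ell<L$, for which $2^{\Omega(D)}$ tags are available. There are at most $q^{2D_L}$ exits in all. At level $L$, at least $(E/D_L)^{D_L/(2k)}\ge q^{3D_L}$ tags are available when $L$ is large.

To *send a site to its exit*, group it with $k-1$ copies of $z$, and let the rest of the exit form another group. The two groups together cost
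$$y,\qquad y+1,\qquad y-k+1\qquad\text{for }\delta=0,1,2\text{ respectively.}\tag{3}$$

**The tables.** Let $T$ consist of the core and the exits. Let $T^*$ star the nonconstant columns of each block and leave the exits visible.

The bulk holds a $1-o(1)$ fraction of the rows. They are unique in $T$, since every other row has a 1 in a tuning or tag column. The star fraction tends to $\alpha/(1+2\tau)$, which exceeds $1-p-\varepsilon$ for small $\eta$. It remains to prove that $T^*$ is invertible.

### 4.6 Optimality

Put $y=0$ on exit rows, and define the *excess* of a group by $e(g)=|g|s(g)-y(g)$. The total excess of a partition of $T$ is its cost minus the cost of $T^*$. The *client* of an exit of block $B$ is a fixed row of $B$ nearest to its site.

**LEMMA 7** *Let $z$ be a row of an exit, and let $h$ consist of between 1 and $k-1$ core rows. Then $s(h+z)\ge y(h)/k+\Omega(D)$, unless $h$ is the client alone.*

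**Proof:** Let the exit have site $v$, block $B$ and level $\ell$. Take $x\in B$, with $x=v$ if $\ell<L$. In layers before $\ell$, the row $x$ is inactive and differs from $z$ in $o(D)$ columns.

Let $|h|\ge2$. Apply Lemma 4(a) to $h+x$ in layers before $\ell$, and Lemma 4(a,b) to $h$ in the others. Layers with no active row need no estimate. If $h$ has a bulk row, the surplus $d_0/(2k^2)\ge2\xi D$ in layer 0 covers both errors from Lemma 6(b). So the main columns contribute at least
$$y(h)/k-\tau D_\ell/2-o(D).\tag{4}$$
The tag contributes a further $\tau D_\ell$ or more.

Let $h=\{u\}$, $\ell<L$ and $u\ne v$. The same estimate shows that $s(\{u,v\})$ is at least (4) evaluated at the pair $\{u,v\}$. Passing from $v$ to $z$ removes at most $y(v)/k-\tau D_\ell$ differences and adds at least $\tau D_\ell$.

Finally, let $h=\{u\}$ and $\ell=L$. The tag contributes $\alpha D_L/k-o(D)$. If $u$ has level less than $L$, apply Lemmas 4(a) and 6(b) to $\{u,x\}$ in layers before $L$. They supply the rest of $y(u)/k$ with a surplus of $\Omega(D)$. If $u$ lies in another block of level $L$, layer $L-1$ contributes at least $d_{L-1}/2-o(D)$. If $u\in B$ is not the client, its distance from $v$ is $\Omega(D)$ by (∗). □

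**LEMMA 8** *Every group $g$ with $k\le|g|<2k$ has excess at least $2k^2$, except possibly:*

1. *a special set, which has $e\ge0$;*
2. *a client with $k-1$ rows of its exit, which has $e\ge0$ if the exit is plain and $e\ge-k$ otherwise;*
3. *a subset of one exit, which has $e\ge0$.*

**Proof:** Blocks have excess 0, and the other special sets have $e\ge0$ by (2). Any other set of $k$ core rows has excess $\Omega(D)$ by Lemmas 5 and 6(b). Let $h$ be the core part of $g$.

Suppose $|h|\ge k$ and $|g|>k$. Averaging over the $k$-subsets of $h$ gives $s(g)\ge y(h)/|h|$. If $g\ne h$, each exit row adds $\Omega(D)$ to the excess. If $g=h$, the average has a surplus of $\Omega(D)$ because some $k$-subset is not special. Indeed, replacing one row of a block, or one stub row of the other kind of special set, destroys specialness when $k\ge3$.

Suppose $1\le|h|<k$. By Lemma 7 we may assume that $h=\{u\}$, where $u$ is the client of every exit meeting $g$. Its distance from such an exit is at least $y(u)/k$ if the exit is plain, and at least $y(u)/k-1$ otherwise. So $|g|>k$ gives excess $\Omega(D)$. If $g$ meets two exits, both have level $L$, and their tags cover at least $y(u)/k-2+3k$ columns, giving $e\ge2k^2$. What remains is type 2.

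If $h$ is empty and $g$ meets two exits, then $s(g)\ge6k$. □

Consider an optimal partition of $T$, and call a group *expensive* if it is of none of these three types. Suppose a toll exit occurs in a group of type 2. Its client is then used up. So its other $k+1$ rows either form one group, of excess $k+1$, or include a member of an expensive group.

An expensive group meets fewer than $2k$ exits. Its excess therefore strictly outweighs the deficits, of at most $k$ each, charged to it. As the total excess is at most 0, there is no expensive group, and no group of type 2 uses a toll exit.

Call a block *broken* if it is not a group, and suppose $B$ is a broken block of the largest level. No row of $B$ is grouped with a stub of the next level, since that would break a block of that level. So $B$ is not in the bulk. Its key row is the client of no plain exit, so the group of that row must contain its stub.

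The row $x_{11}$ lies in no stub, so $B$ is not block 1 of its array. But the stub of any other key row meets block 1. Hence block 1 is also a broken block of the largest level, a contradiction.

Thus every block is a group, and optimality leaves no stars on the exits. This proves $\mathcal G(T)=\{T^*\}$.

### 4.7 Inversion

Let $T^*$ be optimal for $T'$. Then $T'$ contains the exits and, in place of each block $B$, words $v_1,\dots,v_k$ from its subcube. We show that these are the rows of $B$, by downward induction on the level.

It suffices to show that each $v_j$ belongs to $B$. For if a row of $B$ were then missing, (∗) would give a starred column that could be revealed. So suppose $v_1\notin B$, and put $y=s(B)$. In $T^*$ the $v_j$ cost $ky$.

**Level $L$.** Every $v_j$ is a site. If they are distinct, send each to its exit. At most one is the key row, so by (3) the cost is at most $ky+1-(k-1)<ky$.

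If they are not distinct, group the copies of each value together and fill the group up to size $k$ with copies of its word $z$. Let the rest of that exit form one group. This costs at most $(k-1)(y+2k)<ky$. Both cases contradict optimality.

**Level $\ell-1<L$.** By induction, all arrays of level $\ell$ are present in $T'$. Let $U=U_0$ if $\ell=1$, and $U=B$ otherwise. We first find a window $W$ on which $v_1$ differs from every row of $U$.

If $U=B$, take one distinguishing column for each row of $B$. Add the $O(w_{\ell-1})$ old columns on which $B$ is not constant. Then add fewer than $M$ columns from each of the at most $(L+1)q^k$ classes to obtain divisibility. For large $D$ this gives at most $w_\ell$ columns.

If $U=U_0$, any union of at most two segments is a window. If $v_1$ is not an inner row on some segment, take that segment. Otherwise, on each segment it is a row of the inner block selected by $B$, because inner subcubes are disjoint. Since $v_1\notin B$, its row index differs between two segments. No row of $U_0$ does this, so take those two.

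Set $a_j=v_j|_W$ and take the array given by Lemma 6(a). Compare $S_j+v_j$ with $S_j+u$ for $u\in U$.

- On $W$, each $S_j+v_j$ is constant, whereas $S_1+u$ has a nonconstant column for every $u$.
- On $F$, Lemma 6(a) applies.
- On all other columns, $v_j$ agrees with $u$.

The contribution from outside $W$ does not depend on $u$. Hence
$$\sum_js(S_j+v_j)\le\sum_j\sigma_j-1.$$
Form the groups $S_j+v_j$ and send the $k$ diagonal rows to their exits. Only $x_{11}$ among them is a key row. By (2) and (3), the cost is at most
$$k\big(y+(k-1)y'\big)-k+(ky'+1)=ky+k^2y'-(k-1).$$
The same rows cost $ky+k^2y'$ in $T^*$, a contradiction. Therefore $T'=T$, and Theorem 3 is proved. □

**Remarks.** Section 4.7 regroups at most $4k^2$ rows at a time. The adversary therefore only needs to know that no such local change improves $T^*$.

On the other hand, it is not enough to know that $T^*$ is *minimal*, meaning that no nonempty set of stars can be revealed without losing $k$-anonymity. The subcube of a bulk block is disjoint from all other published subcubes, because of the inner blocks, the all-ones tuning columns and the tags. So $T^*$ remains minimal if the bulk blocks are refilled arbitrarily, provided no starred column is constant on its block. Minimality thus leaves at least $\big((q^k-q)^{\alpha D}/k!\big)^N$ originals, while optimality leaves one. This quantifies the distinction between the two assumptions drawn in [3].

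## 5 Conclusion

A large number of stars does not by itself protect an optimal anonymized table from exact inversion. The limiting star fraction of invertible tables is 1 for binary data under domain partition when $k\ge2$, and $1-q^{1-k}$ under cell suppression when $k\ge3$.

These are worst-case results about exact optima, and they make no claim about typical data. We leave open the case $k=2$ under cell suppression, where a stub is a single row and our construction does not apply. It is also open whether Theorem 3 holds with a number of rows polynomial in the number of columns.
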